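# Reserve-SGDmax: A Sampling-Based Algorithm for Adversarial Generalization at Optimal Gradient Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

On convex Lipschitz losses, adversarial training with stochastic gradients (SGDmax) can have a generalization gap that does not vanish with the sample size $n$. Smoothed-SGDmax [1] removes this floor: it has training error $O(1/s)$ and generalization gap $O(s/n)$, where $s$ is the sum of its step sizes. It spends at least $s^2n^2$ gradient evaluations. For $\sqrt n\ll s\ll n$, the best published count we know is $n^2$.

We obtain both guarantees with $O(s^2)$ evaluations, which is what the training error alone requires. The algorithm is SGDmax with a non-uniform sampling rule. Its gradient estimates are unbiased, yet it leaves some samples unread, and we show that a small training error then forces a small generalization gap. The bounds hold at every stopping time and allow inexact attacks. For strongly convex losses, the gap is $O(1/n)$ however long training continues. For a smooth base loss, a variance-reduced version also replaces the Lipschitz constant in the growing part of the gap by a quantity proportional to the attack radius.

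## 1 Introduction

The robust test error of an adversarially trained model often rises while its training error is still falling [5]. Stability analyses [3, 4] trace this *robust overfitting* to the non-smoothness of the adversarial loss. Their bounds for SGDmax contain a term that does not decrease with $n$. Such a term can really occur: with the step size that is best for optimization, multi-pass SGD can have constant excess risk on a convex Lipschitz problem [7].

Xiao, Zhang, Luo and Ozdaglar [1] removed this term by descending a Moreau envelope. Take the Lipschitz constant and the diameter to be one. With $T$ outer steps of size $\alpha\le1/\sqrt T$ and $s=T\alpha$, their Theorems 2.2 and 2.3 give

$$\mathcal E_{opt}=O(1/s),\qquad \mathcal E_{gen}=O(s/n).\tag{1.1}$$

Each outer step has $n^2$ inner steps, and each inner step needs an attack. The total can be reduced to $O(n^2)$, either by retuning the method [2] or by running SGD with very small steps [6]. However, SGDmax reaches the same training error in $s^2$ steps. This leaves the following question.

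*Can the guarantee (1.1) be obtained for the price of ordinary adversarial training?*

**Table 1:** Generalization gap and cost at training error $O(1/s)$, for $\sqrt n\le s\le n$. The last row assumes a 1-smooth base loss and $s\le cn$, and $\eta$ is proportional to the attack radius.

| | Generalization gap | Gradient evaluations | Order-optimal cost |
|---|---|---|---|
| SGDmax, $s^2\gtrsim n\log n$ [7] | $\Omega(1)$ in the worst case | $s^2$ | ✓ |
| Smoothed-SGDmax [1] | $O(s/n)$ | $s^2n^2$ | ✗ |
| ME-$\mathcal A$ [2], small-step SGD [6] | $O(s/n)$ | $n^2$ | only if $s\asymp n$ |
| Algorithm 1 | $O(s/n)$ | $s^2$ | ✓ |
| Algorithm 2 | $O(n^{-1/2}+\eta^2s/n)$ | $n+(\eta^2+n^{-1/2})s^2$ | if $\eta^2\ge n^{-1/2}$ |

We show that it can. At $s=n^{2/3}$, for example, the cost falls from $n^{10/3}$ in [1], and $n^2$ in [2, 6], to the optimal $n^{4/3}$.

The case $s\lesssim\sqrt n$, which needs about one pass over the data, essentially follows from [8]. Our contribution is the multi-epoch range, where overfitting occurs. We bound the generalization gap directly and do not claim that our algorithms are uniformly stable. Appendix B compares our arguments with earlier work.

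## 2 Proposed Algorithm: Reserve-SGDmax

Let $W\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. As in [1], the loss $h(\cdot;z)$ is convex and $L$-Lipschitz. The main example is the adversarial loss $h(w;z)=\max_{\|z'-z\|\le\epsilon}g(w;z')$, with $g$ convex and $L$-Lipschitz in $w$.

For $S=(z_1,\dots,z_n)\sim\mathcal D^n$, let $R_S$ and $R_{\mathcal D}$ be the empirical and population risks. Let $w^*$ minimize $R_{\mathcal D}$ on $W$, with value $R^*$. For an output $\hat w\in W$, define

$$\mathcal E_{opt}=\mathbb E[R_S(\hat w)-\min_WR_S],\quad \mathcal E_{gen}=\mathbb E[R_{\mathcal D}(\hat w)-R_S(\hat w)],\quad \mathcal E_{exc}=\mathbb ER_{\mathcal D}(\hat w)-R^*.$$

The letters $C$ and $c$ denote positive absolute constants. Proofs are in Appendix A, conventions and cited tools are in Appendix C, and the matching cost lower bounds are in Appendix D.

### 2.1 Unread Samples

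Say that $\hat w$ *ignores* a set $U\subseteq[n]$ if $U$ is determined by the algorithm's random seed and, for each seed, $\hat w$ does not depend on $(z_i)_{i\in U}$. Ignored samples act as test points inside the training loss. To use them, we need to know how much can be gained by overfitting the others. Set

$$b_m=mR^*-\mathbb E\min_{w\in W}\sum_{i=1}^mh(w;z_i)\ge0,\qquad b_0=0.$$

The definitions give

$$\mathcal E_{gen}=\mathcal E_{exc}-\mathcal E_{opt}+b_n/n.\tag{2.1}$$

**Lemma 2.1.** *Suppose $\hat w$ ignores $U$. Let $K=|U|$ and $X=R_{\mathcal D}(\hat w)-R^*$. Then*

$$\mathbb E[KX]\le n\mathcal E_{opt}+\mathbb E[b_{n-K}-b_n],\qquad n\mathcal E_{gen}\le\mathbb E[(n-K)X+b_{n-K}].$$

The next lemma shows that the correction in the first inequality is of order $\sqrt K$, whatever the value of $n$.

**Lemma 2.2.** *For $m\ge0$ and $0\le k\le n$,*

$$b_m\le2LD\sqrt m,\qquad b_{n-k}-b_n\le2LD\sqrt k.$$

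*If every $h(\cdot;z)$ is $\lambda$-strongly convex on $W$, then $b_m\le2L^2/\lambda$ and $b_{n-k}-b_n\le4L^2k/(\lambda n)$.*

### 2.2 The Single-Loop Approach

These lemmas suggest leaving about $n^2/T$ samples unread after $T\ge n$ steps. A fixed holdout set would bias the gradients and forfeit the training guarantee on $S$. We instead give every sample a positive probability at every step, and keep a shrinking *reserve* of samples that are drawn rarely.

At step $t\ge1$, set

$$k_t=\Big\lfloor\frac{n^2}{n+t}\Big\rfloor,\qquad q_t(i)=\frac1{4n}\sqrt{\frac{i}{n+t}}\quad\text{for }1\le i\le k_t.\tag{2.2}$$

Spread the remaining probability uniformly over $k_t<i\le n$. Draw $i_t\sim q_t$, independently of the data and of the other draws.

**Lemma 2.3.** *For every $t$, we have $\sum_{i=1}^n1/(n^2q_t(i))\le9$. The number $K$ of indices not drawn in steps $1,\dots,T$ satisfies $\mathbb EK\ge k_T/2$ and $\operatorname{Var}K\le\mathbb EK$.*

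The resulting generalization bound does not depend on how the model is updated.

**Theorem 2.1.** *Let $\hat w\in W$ be any function of $(i_t,z_{i_t})_{t\le T}$ and independent randomness. Then*

$$\mathcal E_{gen}\le\frac{8T}{n}\,\mathcal E_{opt}+\frac{10LD\sqrt T}{n}.$$

It remains to choose an update with training error $O(LD/\sqrt T)$. Call $a$ a *$\xi$-subgradient* of $h(\cdot;z)$ at $w$ if $\|a\|\le L$ and

$$h(x;z)\ge h(w;z)+\langle a,x-w\rangle-\xi\quad\text{for all }x\in W.$$

Any attack $z'$ with $g(w;z')\ge h(w;z)-\xi$ supplies one, namely $\nabla_wg(w;z')$.

**Algorithm 1** Reserve-SGDmax

1. Choose $w_1\in W$. Set $\alpha_t=D/(3L\sqrt t)$ and $\xi_t=LD/(4\sqrt t)$.
2. For $t=1,2,\dots$:
   - Draw $i_t\sim q_t$.
   - Compute a $\xi_t$-subgradient $a_t$ of $h(\cdot;z_{i_t})$ at $w_t$.
   - Set $G_t=a_t/(nq_t(i_t))$ and $w_{t+1}=P_W(w_t-\alpha_tG_t)$.
3. After any number $T$ of steps, output $\hat w=\frac1T\sum_{t\le T}w_t$.

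**Theorem 2.2** (Training Loss of Reserve-SGDmax)**.** *For every $T\ge1$,*

$$\mathcal E_{opt}\le\frac{5LD}{\sqrt T}.$$

*The same bound holds conditionally on any dataset $S$. If $T\ge n$ and $\ell\ge1$, then $R_S(\hat w)-\min_WR_S\le30LD\ell/\sqrt T$ with probability at least $1-e^{-\ell}$.*

**Theorem 2.3** (Generalization Bound of Reserve-SGDmax)**.** *For every $T\ge1$,*

$$\mathcal E_{gen}\le\frac{50LD\sqrt T}{n}.$$

*If also $|h|\le LD$, $T\ge n$ and $\ell\ge1$, then $R_{\mathcal D}(\hat w)-R_S(\hat w)\le CLD\ell\sqrt T/n$ with probability at least $1-5e^{-\ell}$.*

These two theorems are our main result. For any $s\ge D/L$, stopping at $T=\lceil L^2s^2/D^2\rceil$ gives

$$\mathcal E_{opt}\le\frac{5D^2}{s},\qquad\mathcal E_{gen}\le\frac{71L^2s}{n}.$$

This is (1.1) with $T$ gradient evaluations in total. By Proposition D.1, the count is optimal up to a constant for every $n$.

**Interpretation in Epochs.** After $E\ge1$ epochs, that is, $T=En$ steps, the training error is $O(LD/\sqrt{En})$ and the gap is $O(LD\sqrt{E/n})$. By (2.1), this also bounds $|\mathcal E_{gen}|$. The gap therefore vanishes for any $E=o(n)$. Under uniform sampling, it can be constant after $O(\log n)$ epochs [7].

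With strong convexity, the bound does not grow with $T$ at all.

**Theorem 2.4.** *Suppose each $h(\cdot;z)$ is $\lambda$-strongly convex on $W$. Run Algorithm 1 with exact subgradients and $\alpha_t=2/(\lambda(t+1))$, and average the $w_t$ with weights proportional to $t$. For every $T\ge1$,*

$$\mathcal E_{opt}\le\frac{18L^2}{\lambda T},\qquad\mathcal E_{gen}\le\frac{178L^2}{\lambda n}.$$

Earlier bounds for multi-pass subgradient methods have an additional $n$-independent term. It is proportional to the attack radius in [3], and of order $L^2/(\lambda\sqrt T)$ in [12].

### 2.3 The Variance-Reduced Approach

Suppose now that $h(\cdot;z)$ is convex and $L$-Lipschitz on $\mathbb R^d$, and that

$$\|a-a'\|\le\beta\|w-w'\|+\eta\quad\text{for all }a\in\partial h(w;z),\ a'\in\partial h(w';z).\tag{2.3}$$

We may assume $\eta\le2L$. If $\nabla_wg$ is $\beta$-Lipschitz in $w$ and $L_z$-Lipschitz in $z$, the adversarial loss satisfies (2.3) with $\eta=2L_z\epsilon$ [3]. Write $\nabla h$ for a fixed measurable choice of exact subgradient.

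Under (2.3), a control variate lets us keep a larger reserve. Given $s$, define

$$\zeta=\frac{D^2}{s},\qquad\Phi=\frac{LD}{\sqrt n}+\frac{\eta^2s}{n},\qquad\sigma^2=\eta^2+\frac{\beta LD}{\sqrt n},\qquad\bar T=n+\frac{\sigma^2s^2}{D^2}.$$

**Algorithm 2** Variance-Reduced Reserve-SGDmax

1. Set $k=\lfloor n\zeta/(4\Phi)\rfloor$, $n_1=\lfloor n/4\rfloor$, $\alpha=s/\bar T$ and $\pi=k/\bar T$.
2. Run Algorithm 1 for $n_1$ steps on $z_1,\dots,z_{n_1}$, obtaining $\tilde w$.
3. Write $\tilde a_i=\nabla h(\tilde w;z_i)$, computed when first needed. Set $\hat a=\frac1{n_1}\sum_{n_1<i\le2n_1}\tilde a_i$ and $w=\tilde w$.
4. For each stage $j=n-2k,\dots,n-k-1$, repeat the following until a step with $\chi=1$ has been completed:
   - Set $x_j=w$. Independently draw $i$ uniformly from $[j]$ and $\chi\sim\mathrm{Bernoulli}(\pi)$.
   - Set $w\leftarrow P_W(w-\alpha G)$, where the last term of $G$ is evaluated only if $\chi=1$:

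$$G=\frac1n\sum_{l\le j}\tilde a_l+\frac{n-j}{n}\hat a+\frac jn\big(\nabla h(w;z_i)-\tilde a_i\big)+\frac{\chi(n-j)}{\pi n}\big(\nabla h(w;z_{j+1})-\tilde a_{j+1}\big).$$

5. Output the average of the $k$ points $x_j$.

Thus a newly released sample is used once on behalf of all unread samples, and then joins the ordinary pool.

**Theorem 2.5.** *There is an absolute constant $c_0>0$ with the following property. Assume (2.3) and*

$$\frac{D\sqrt n}{L}\le s\le\frac{c_0n}{\beta+L/D}.$$

*Then Algorithm 2 makes at most $3\bar T$ gradient evaluations in expectation, and*

$$\mathcal E_{opt}\le\frac{CD^2}{s},\qquad|\mathcal E_{gen}|\le C\Big(\frac{LD}{\sqrt n}+\frac{\eta^2s}{n}\Big).$$

In this range, the gap bound is always $O(L^2s/n)$. It is much smaller when $\eta\ll L$ and $s\gg D\sqrt n/L$. If $\eta^2\ge\beta LD/\sqrt n$, the cost is $O(n+\eta^2s^2/D^2)$, which matches Proposition D.1. That condition holds for any fixed $\eta>0$ once $n$ is large.

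## 3 Conclusion

The training and generalization guarantees of Smoothed-SGDmax can be attained at the gradient cost of optimization alone. It suffices to change how SGDmax samples its data. Our results are theoretical and concern convex losses. The optimality claims refer to the number of gradient evaluations, and we have not tested the sampling rule on neural networks.

## A Proof of Theorems

### A.1 Proof of Lemma 2.1

Condition on the seed. For $i\in U$, the sample $z_i$ is independent of $\hat w$, so $h(\hat w;z_i)-R^*$ has the same conditional mean as $X$. The sum over $i\notin U$ is at least its minimum over $W$. Averaging over the seed gives

$$\mathbb E\sum_{i=1}^n\big(h(\hat w;z_i)-R^*\big)\ge\mathbb E[KX-b_{n-K}].$$

The left side equals both $n\mathcal E_{opt}-b_n$ and $n\mathbb EX-n\mathcal E_{gen}$. This gives the two claims. □

### A.2 Proof of Lemma 2.2

We use a comparator that appears only in the analysis. Let $\lambda\ge0$ be the strong convexity constant of the loss. For $m\ge1$ and $\Lambda\ge0$ with $\Lambda+m\lambda>0$, define

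$$v=v_{m,\Lambda}=\arg\min_{w\in W}\ \sum_{i\le m}h(w;z_i)+\frac\Lambda2\|w-w^*\|^2.$$

Comparing $v$ with $w^*$ and with an empirical minimizer gives

$$\mathbb E\sum_{i\le m}\big(h(v;z_i)-R^*\big)\le\min\{0,\ \Lambda D^2/2-b_m\}.\tag{A.1}$$

Let $v^{(i)}$ be the minimizer after $z_i$ is replaced by an independent copy $z_i'$. The expected generalization gap of $v$ on its own sample is

$$\gamma=\mathbb E[h(v^{(i)};z_i)-h(v;z_i)],$$

which does not depend on $i$. Adding the strong convexity inequalities for the two objectives yields

$$(\Lambda+m\lambda)\|v-v^{(i)}\|^2\le h(v^{(i)};z_i)-h(v;z_i)+h(v;z_i')-h(v^{(i)};z_i').\tag{A.2}$$

The right side is at most $2L\|v-v^{(i)}\|$. Hence $\gamma\le2L^2/(\Lambda+m\lambda)$.

By (A.1), we have $\mathcal E_{exc}(v)\le\gamma$ and $0\le m\mathcal E_{exc}(v)\le\Lambda D^2/2-b_m+m\gamma$. For $n\ge m$, evaluating the empirical risk of all $n$ samples at $v$ also gives

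$$-b_n\le\Lambda D^2/2-b_m+(n-m)\gamma.$$

Therefore

$$b_m\le\frac{\Lambda D^2}{2}+m\gamma,\qquad b_m-b_n\le\frac{\Lambda D^2}{2}+(n-m)\gamma.\tag{A.3}$$

For convex losses, take $\Lambda=2L\sqrt m/D$ in the first inequality. In the second, take $m=n-k$ and $\Lambda=2L\sqrt k/D$.

For strongly convex losses, take $\Lambda=0$. Then $b_m\le2L^2/\lambda$. Since $b_n\ge0$, we also get, for $m=n-k$,

$$b_m-b_n\le\frac{2L^2}{\lambda}\min\Big\{1,\frac km\Big\}\le\frac{4L^2k}{\lambda n}.$$

The cases $m=0$ and $k=0$ are immediate. □

### A.3 Proof of Lemma 2.3

We have $k_t<n$, and $q_t(i)\le1/n$ for $i\le k_t$. Thus $q_t(i)\ge1/n$ for $i>k_t$, and

$$\sum_i\frac1{n^2q_t(i)}\le1+\frac{4\sqrt{n+t}}{n}\sum_{i\le k_t}i^{-1/2}\le1+\frac{8\sqrt{(n+t)k_t}}{n}\le9.$$

An index $i\le k_T$ lies in the reserve at every step $t\le T$. Hence

$$\sum_{t\le T}q_t(i)\le\frac{\sqrt i}{4n}\cdot2\sqrt{n+T}\le\frac12.\tag{A.4}$$

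It is therefore unread with probability at least $1/2$, so $\mathbb EK\ge k_T/2$.

Two distinct indices $i,j$ are both unread with probability

$$\prod_t(1-q_t(i)-q_t(j))\le\prod_t(1-q_t(i))\prod_t(1-q_t(j)).$$

The indicators of being unread thus have nonpositive covariances, and $\operatorname{Var}K\le\mathbb EK$. □

### A.4 Proof of Theorem 2.1

The output ignores the set of undrawn indices. Write $\mu=\mathbb EK$, $\kappa=n^2/(n+T)$ and $m=\min\{n,T\}$.

Suppose first that $\kappa\ge1$, so that $\mu\ge\kappa/4$. Since $0\le X\le LD$, the standard deviation of $X$ is at most $LD/2$. Lemmas 2.1–2.3, with the Cauchy–Schwarz and Jensen inequalities, give

$$\mu\,\mathbb EX=\mathbb E[KX]-\operatorname{Cov}(K,X)\le n\mathcal E_{opt}+\tfrac52LD\sqrt\mu.$$

Consequently

$$\mathbb EX\le\frac{4n}{\kappa}\mathcal E_{opt}+\frac{5LD}{\sqrt\kappa}.$$

This also holds for $\kappa<1$, because $X\le LD$.

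Now $n-K\le m$ and $m/\kappa\le2T/n$, which implies $m/\sqrt\kappa\le\sqrt{2T}$. The second inequality of Lemma 2.1 gives

$$\mathcal E_{gen}\le\frac mn\mathbb EX+\frac{2LD\sqrt T}{n}\le\frac{8T}{n}\mathcal E_{opt}+(5\sqrt2+2)\frac{LD\sqrt T}{n}.\qquad□$$

### A.5 Proof of Theorem 2.2

For $w^+=P_W(w-\alpha G)$ and $x\in W$, optimality of the projection gives

$$\langle G,w-x\rangle\le\frac{\|w-x\|^2-\|w^+-x\|^2}{2\alpha}+\langle G,w-w^+\rangle-\frac{\|w-w^+\|^2}{2\alpha}.\tag{A.5}$$

Fix $S$, and let $x$ minimize $R_S$. At step $t$, the last two terms of (A.5) sum to at most

$$Y_t=\min\{\alpha_t\|G_t\|^2/2,\ D\|G_t\|\}.$$

Set $M_t=Y_t-\langle G_t,w_t-x\rangle$. The step sizes decrease, so summing (A.5) gives $\sum_{t\le T}M_t\ge-D^2/(2\alpha_T)$.

Let $\mathbb E_t$ denote expectation given $S$ and the steps before $t$. The importance weights and Lemma 2.3 give

$$\mathbb E_t\langle G_t,w_t-x\rangle\ge R_S(w_t)-R_S(x)-\xi_t,\qquad\mathbb E_t\|G_t\|^2\le9L^2.$$

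Our parameters satisfy

$$\frac{D^2}{2\alpha_T}+\sum_{t\le T}\Big(\frac92\alpha_tL^2+\xi_t\Big)\le\Big(\frac32+3+\frac12\Big)LD\sqrt T.$$

By convexity, it follows that

$$T\big(R_S(\hat w)-R_S(x)\big)\le5LD\sqrt T+\sum_{t\le T}(M_t-\mathbb E_tM_t).$$

Taking expectations proves the first claim.

If $T\ge n$, then $|M_t|\le2D\|G_t\|\le8LD\sqrt{n+T}\le12LD\sqrt T$. Also $\mathbb E_tM_t^2\le36L^2D^2$. Fact C.1, with $B=24LD\sqrt T$ and $V=36L^2D^2T$, bounds the last sum by $25LD\ell\sqrt T$ with probability at least $1-e^{-\ell}$. □

### A.6 Proof of Theorem 2.3

The bound in expectation follows from Theorems 2.1 and 2.2.

For the tail bound, let $\kappa=n^2/(n+T)$, so that $n^2/(2T)\le\kappa\le n/2$. If $\kappa<25\ell$, then $\ell\sqrt T/n\ge1/\sqrt{50}$, and the claim follows from $|h|\le LD$. Assume from now on that $\kappa\ge25\ell$, so that $k_T\ge24\ell$.

Let $U$ be the set of unread indices in $[k_T]$, and let $K=|U|$. The number of draws landing in $[k_T]$ is a sum of independent Bernoulli variables. By (A.4), its mean is at most $k_T/2$. Chernoff's inequality shows that it exceeds $3k_T/4$ with probability at most $e^{-k_T/24}\le e^{-\ell}$.

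Condition on a seed outside this event. Then

$$\max\{\ell,\ n^2/(16T)\}\le K\le m:=n-K.$$

Let $v$ be the comparator of Section A.2 on the $m$ samples outside $U$, with $\Lambda=L\sqrt{K\ell}/D$. The loss $h(w;z)+\frac{\Lambda}{2m}\|w-w^*\|^2$ is $(\Lambda/m)$-strongly convex and $2L$-Lipschitz on $W$. Its minimum population risk is $R^*$. By Fact C.2, except with probability $e^{-\ell}$,

$$R_{\mathcal D}(v)-R^*\le CLD\sqrt{\ell/K}.$$

Write $\Delta=R_S(\hat w)-\min_WR_S$. The definitions of $v$ and $\Delta$ imply

$$\sum_{i\in U}\big(h(\hat w;z_i)-h(v;z_i)\big)\le n\Delta+\Lambda D^2/2.$$

Given the samples outside $U$, the summands are independent, lie in $[-LD,LD]$, and have mean $R_{\mathcal D}(\hat w)-R_{\mathcal D}(v)$. By Hoeffding's inequality, outside a further event of probability $e^{-\ell}$,

$$R_{\mathcal D}(\hat w)-R^*\le\frac{n\Delta}{K}+CLD\sqrt{\frac\ell K}.$$

Theorem 2.2 bounds the right side by $CLD\ell\sqrt T/n$, except with probability $e^{-\ell}$.

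Finally, changing one sample changes $\min_WR_S$ by at most $2LD/n$. By McDiarmid's inequality and Lemma 2.2, except with probability $e^{-\ell}$,

$$R^*-R_S(\hat w)\le\frac{2LD}{\sqrt n}+LD\sqrt{\frac{2\ell}{n}}.$$

Add the last two bounds, use $T\ge n$, and take a union bound over the five exceptional events. □

### A.7 Proof of Theorem 2.4

The optimization argument is that of [19]. Let $w_S$ minimize $R_S$, and put $d_t=\mathbb E\|w_t-w_S\|^2$. Strong convexity, (A.5) and Lemma 2.3 give

$$\mathbb E[R_S(w_t)-R_S(w_S)]\le\frac{\lambda(t-1)}4d_t-\frac{\lambda(t+1)}4d_{t+1}+\frac{9L^2}{\lambda(t+1)}.$$

Multiply by $t$, sum, and divide by $T(T+1)/2$. This gives $\mathcal E_{opt}\le18L^2/(\lambda T)$.

Let $Z=R_{\mathcal D}(\hat w)-R_{\mathcal D}(w_S)$. The Lipschitz property and strong convexity imply

$$\sqrt{\mathbb EZ^2}\le L\sqrt{2\mathcal E_{opt}/\lambda}\le\frac{6L^2}{\lambda\sqrt T}.$$

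Use the notation of Section A.4. Since $K$ is independent of $S$, we have $\operatorname{Cov}(K,X)=\operatorname{Cov}(K,Z)$. For $\kappa\ge1$, Lemmas 2.1–2.3 now give

$$\mathbb EX\le\frac{L^2}{\lambda}\Big(\frac{72n}{\kappa T}+\frac4n+\frac{12}{\sqrt{\kappa T}}\Big).$$

For $\kappa<1$, the same bound follows from $\mathbb EX=\mathcal E_{exc}(w_S)+\mathbb EZ$, because Section A.2 gives $\mathcal E_{exc}(w_S)\le2L^2/(\lambda n)$.

Set $y=n/(\kappa T)=1/n+1/T$. Both $1/n$ and $1/\sqrt{\kappa T}=\sqrt{y/n}$ are at most $y$, so $\mathbb EX\le88yL^2/\lambda$. Since $my\le2$, Lemmas 2.1 and 2.2 yield

$$\mathcal E_{gen}\le\frac mn\mathbb EX+\frac{2L^2}{\lambda n}\le\frac{178L^2}{\lambda n}.\qquad□$$

### A.8 Proof of Theorem 2.5

Take $c_0\le1/8$. The constants $C$ below do not depend on $c_0$.

The range of $s$ implies $\sqrt n\ge1/c_0$, $\zeta\le\Phi\le5c_0LD$ and $n\zeta\ge LD/c_0$. With $\rho=k/n$, it follows that

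$$\frac{\zeta}{8\Phi}\le\rho\le\frac{\zeta}{4\Phi}\le\frac14,\qquad\frac{\beta s}{n}\le c_0,\qquad\frac{LD}{n}\le c_0\zeta.\tag{A.6}$$

The stages take $k/\pi=\bar T$ steps in expectation. The expected number of evaluations is therefore at most $n_1+n+\bar T+k\le3\bar T$.

**Step 1: Gradient bounds.** By Fact C.3, there is a measurable $a^*(z)\in\partial h(w^*;z)$ whose mean $\bar a$ satisfies $\langle\bar a,w-w^*\rangle\ge0$ on $W$. Define

$$B_z(w)=h(w;z)-h(w^*;z)-\langle a^*(z),w-w^*\rangle\ge0.$$

Integrating (2.3) along a segment gives, with $r=\|y-x\|$,

$$B_z(y)\le B_z(x)+\langle\nabla h(x;z)-a^*(z),y-x\rangle+\eta r+\beta r^2/2.$$

We use $B_z\ge0$ in two ways. Minimizing the right side over $y$ gives $\|\nabla h(x;z)-a^*(z)\|\le\eta+\sqrt{2\beta B_z(x)}$. Adding the inequalities for $y$ and $2x-y$ gives

$$B_z(y)\le2B_z(x)+2\eta r+\beta r^2.\tag{A.7}$$

For any random $x\in W$, the choice of $a^*$ implies

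$$\mathbb E\frac1m\sum_{i\le m}B_{z_i}(x)\le\mathbb E\frac1m\sum_{i\le m}h(x;z_i)-R^*+\frac{LD}{\sqrt m},\tag{A.8}$$

because $\mathbb E\|\frac1m\sum_{i\le m}a^*(z_i)-\bar a\|\le L/\sqrt m$. For $z$ independent of $x$, we also have $\mathbb EB_z(x)\le\mathcal E_{exc}(x)$. Hence

$$\begin{aligned}\mathbb E\frac1n\sum_{i\le n}\|\nabla h(x;z_i)-a^*(z_i)\|^2&\le4\sigma^2+4\beta\mathcal E_{opt}(x),\\ \mathbb E\|\nabla h(x;z)-a^*(z)\|^2&\le2\eta^2+4\beta\mathcal E_{exc}(x).\end{aligned}\tag{A.9}$$

By Theorems 2.2 and 2.3, the expected loss of $\tilde w$ is at most $R^*+CLD/\sqrt n$, both on its own sample and on fresh samples. With Lemma 2.2, this gives $\mathcal E_{opt}(\tilde w),\mathcal E_{exc}(\tilde w)\le CLD/\sqrt n$. Both right sides of (A.9) are thus at most $C\sigma^2$ for $x=\tilde w$.

**Step 2: The comparator.** Let $\Lambda=n/s\ge8\beta$, $m\ge n/2$ and $v=v_{m,\Lambda}$. Taking expectations in (A.2) gives $\mathbb E\|v-v^{(i)}\|^2\le2\gamma/\Lambda$.

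Split $h$ into $B_z$ and its affine part. The affine part contributes at most $LD/\sqrt m$ to $\gamma$. For $B_z$, apply (A.7), followed by (A.8) and (A.1). We obtain

$$\gamma\le\frac{2LD}{\sqrt m}+2\eta\sqrt{\frac{2\gamma}{\Lambda}}+\frac{2\beta\gamma}{\Lambda}\le\frac{2LD}{\sqrt m}+\frac{8\eta^2}{\Lambda}+\frac\gamma2.$$

Thus $\gamma\le C\Phi$. This has two consequences.

First, let $u=v_{n-2k,\Lambda}$. The expected minimum empirical risk is nondecreasing in the sample size, since $R_S$ is the average of the empirical risks of all subsamples of a given size. Together with (A.1) and (A.6), this gives

$$\mathcal E_{opt}(u)\le\frac{\Lambda D^2}{2(n-2k)}+2\rho\gamma\le C\zeta.\tag{A.10}$$

Second, (A.3) gives $b_{n-k}-b_n\le Cn\zeta$. The point $x_j$ depends only on the seed and on $z_1,\dots,z_j$, so it ignores the last $k$ samples. Write $O_j=\mathcal E_{opt}(x_j)$ and $X_j=\mathcal E_{exc}(x_j)$. Lemma 2.1 yields

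$$\rho X_j\le O_j+C\zeta.\tag{A.11}$$

**Step 3: The gradient estimate.** At a step of stage $j$, condition on $z_1,\dots,z_j$ and on all earlier random draws. The sample $z_{j+1}$ is still fresh. Define

$$F_j(w)=\frac1n\sum_{i\le j}h(w;z_i)+\frac{n-j}{n}R_{\mathcal D}(w).$$

The conditional mean of $G$ is a subgradient of $F_j$ at $w$, plus the bias

$$\frac{n-j}{n}\big(\hat a-\mathbb E_z\nabla h(\tilde w;z)\big).$$

The samples defining $\hat a$ are independent of $\tilde w$. The expected norm of the bias is therefore at most $2\rho L/\sqrt{n_1}\le C\zeta/D$.

Let $\Sigma_j(w)$ be the conditional mean of $\|G-\bar a\|^2$. We bound its expectation at $w=x_j$ term by term.

- In the first two terms of $G$, write $\tilde a_l-\bar a=(\tilde a_l-a^*(z_l))+(a^*(z_l)-\bar a)$. By Jensen's inequality, (A.9) and independence, their sum minus $\bar a$ has second moment at most $C(\sigma^2+L^2/n)$.
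- The third term contributes at most $C(\sigma^2+\beta O_j)$, by the first line of (A.9).
- The fourth term contributes at most $C(\rho^2/\pi)(\sigma^2+\beta X_j)$, by the second line of (A.9).

The parameters satisfy

$$\alpha\sigma^2\le\zeta,\qquad\frac{\alpha L^2}{n}\le\zeta,\qquad\alpha\beta\le c_0,\qquad\frac{\alpha\rho^2}{\pi}=\frac{s\rho}{n},\qquad\frac{s\sigma^2}{n}\le\Phi.$$

Combining these with (A.6) and (A.11) gives

$$\alpha\,\mathbb E\Sigma_j(x_j)\le C\zeta+Cc_0O_j.\tag{A.12}$$

**Step 4: Summation.** The last two terms of (A.5) sum to at most

$$\frac\alpha2\|G-\bar a\|^2+\langle\bar a,w-w^+\rangle.$$

Summing over all steps with comparator $u$ therefore gives

$$\sum\langle G,w-u\rangle\le\frac{D^2}{2\alpha}+LD+\frac\alpha2\sum\|G-\bar a\|^2.$$

Take expectations, replacing each summand by its conditional mean. This is legitimate because the summands are bounded and the stage lengths are geometric. Note that $u$ is fixed by the conditioning, since $j\ge n-2k$.

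Each coin $\chi$ is independent of the data and of the past. For a quantity fixed before the coin is tossed, its expected sum over stage $j$ is thus $1/\pi$ times its expectation at the last step of that stage. At that step, $w=x_j$.

Moreover, $\mathbb EF_j(x_j)=\mathbb ER_S(x_j)$ and $\mathbb EF_j(u)=\mathbb ER_S(u)$. Divide by $\bar T=k/\pi$, and write $\bar O=\frac1k\sum_jO_j$. The bias bound and (A.12) give

$$\bar O\le\mathcal E_{opt}(u)+\frac{D^2}{2s}+\frac{LD}{\bar T}+C\zeta+Cc_0\bar O.$$

Choose $c_0$ so that $Cc_0\le1/2$. Then (A.6) and (A.10) give $\bar O\le C\zeta$, and (A.11) gives $\frac1k\sum_jX_j\le C\Phi$.

By convexity, the output has $\mathcal E_{opt}\le C\zeta$ and $\mathcal E_{exc}\le C\Phi$. Equation (2.1) and Lemma 2.2 finish the proof. □

## B Related Work

**Stability of Adversarial Training.** The bounds in [3, 4] have an $n$-independent term. The Moreau envelope methods of [1, 2] suppress it by solving their subproblems accurately. For SGD, the stability bound $O(L^2\alpha\sqrt T+L^2\alpha T/n)$ of [6] becomes $O(L^2s/n)$ only when $T\gtrsim n^2$. We use the classical stability of regularized minimizers [9, 10] only for a comparator, which is never computed.

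**Fresh Samples in SGD.** The closest argument to ours is due to Koren, Livni, Mansour and Sherman [8]. They show that $n$ steps of with-replacement SGD, suitably averaged, have optimal excess risk, using the fact that many draws are fresh. This gives the order of our expected bounds at $T=n$, and subsampling gives it for $T<n$. Uniform sampling runs out of fresh samples after about $n\log n$ steps. The rule (2.2) preserves them for about $n^2$ steps at a constant cost in variance. Lemma 2.2 makes even a vanishing fraction of them sufficient.

**Sampling and Variance Reduction.** Importance sampling is usually designed to lower the variance [14]. Here its purpose is to keep samples unread. Algorithm 2 borrows the control variate of SVRG [15], and growing training sets appear in [16]. Step 2 of Section A.8 adapts self-bounding stability arguments [17] and the use of Bregman divergences at the population minimizer [18].

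**Limits of Accurate Training.** Burla and Livni [11] construct a problem on which every solution with training error $O(n^{-3/2})$ has constant excess risk, with constant probability. Without strong convexity, some growth of the gap with training accuracy is therefore unavoidable.

## C Preliminaries: Conventions and Cited Results

Losses are measurable and integrable, and all selections of minimizers and subgradients are measurable. The seed is independent of $S$ and includes all sampled indices and any randomness in the attack. An attack may depend on the samples read so far, but not on unread ones. The normalization $|h|\le LD$ in Theorem 2.3 can be arranged by subtracting $h(w_1;z)$ from the loss.

**Fact C.1** [23]**.** Consider martingale differences bounded in absolute value by $B$, whose conditional variances sum to at most $V$. With probability at least $1-e^{-\ell}$, their sum is at most $\sqrt{2V\ell}+2B\ell/3$.

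**Fact C.2** [12]**.** Let a loss be $\lambda$-strongly convex and $L'$-Lipschitz on a closed convex set, and let $\ell\ge1$. With probability at least $1-e^{-\ell}$, its empirical minimizer on $m$ i.i.d. samples has excess risk at most $CL'^2\ell/(\lambda m)$.

Fact C.2 is used only for the tail bound in Theorem 2.3. The earlier version in [13] has an extra factor $\log m$.

**Fact C.3** [22]**.** If $h(\cdot;z)$ is convex and $L$-Lipschitz on $\mathbb R^d$, every subgradient of $R_{\mathcal D}$ at $w$ is the mean of a measurable selection from $\partial h(w;z)$.

**Fact C.4** ([21]; in this form, [20, Theorem 3])**.** Let $\zeta\le cL'D$. There is a finite family of $L'$-Lipschitz maxima of linear functions with the following property. Any randomized algorithm that finds a $\zeta$-minimizer of each member on a ball of diameter $D$, with probability at least $2/3$, needs $cL'^2D^2/\zeta^2$ first-order queries in the worst case.

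## D Lower Bound on the Number of Gradient Evaluations

The following consequence of classical bounds shows that our costs cannot be lowered, even if generalization is not required.

**Proposition D.1.** *Suppose an algorithm accesses the data through values and subgradients of individual losses, and makes at most $Q$ queries in expectation. Suppose it has $\mathcal E_{opt}\le\zeta$ on every instance of a class, in every dimension.*

1. *For convex $L$-Lipschitz losses and $\zeta\le cLD$, we have $Q\ge cL^2D^2/\zeta^2$.*
2. *For losses that also satisfy (2.3) with $\eta\le2L$, and $\zeta\le LD/(10\sqrt n)$, we have $Q\ge c(n+\eta^2D^2/\zeta^2)$.*

*Proof.* Let $\mathcal D$ be a point mass on a member of the family in Fact C.4. By Markov's inequality, with probability at least $2/3$ the algorithm uses at most $6Q$ queries and has error at most $6\zeta$. Taking $L'=L$ proves the first claim.

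Every $(\eta/2)$-Lipschitz convex function satisfies (2.3). Taking $L'=\eta/2$ thus gives $Q\ge c\eta^2D^2/\zeta^2$ when $\zeta\le c\eta D$. Otherwise, this term is bounded by a constant. It remains to show $Q\ge cn$.

Take $W=[-D/2,D/2]$ and $h(w;z)=-Lzw$, where $z$ is a uniform random sign. Unread signs have conditional mean zero. By Wald's identity, the sum of the signs that are read has second moment at most $Q$. Khintchine's inequality gives $\mathbb E|\sum_iz_i|\ge\sqrt{n/2}$. Hence

$$\mathcal E_{opt}\ge\frac{LD}{2n}\Big(\sqrt{n/2}-\sqrt Q\Big).$$

If $\zeta\le LD/(10\sqrt n)$, this forces $Q\ge n/4$. □
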